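# A Simple Proof That Random-Edge Is Slower Than Random-Facet on Abstract Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Zwick showed that Random-Edge may need $2^{\Omega(\sqrt{n\log n})}$ steps on an *Acyclic Unique Sink Orientation* (AUSO) of the $n$-dimensional hypercube. Its worst case on such orientations is therefore worse than that of Random-Facet. We give a short and self-contained proof of this theorem. For every large $n$ we obtain an AUSO on which Random-Edge, started at a uniformly random vertex, performs $2^{\Omega(\sqrt{n\log n})}$ steps with probability $1-2^{-\Omega(\sqrt{n\log n})}$. The main new ingredient is a block of auxiliary coordinates that keeps the walk away from vertices of small outdegree. What remains is one drift calculation and a linear recurrence for the expected *reciprocal* of the length of the walk.

**Keywords and phrases** Simplex algorithm, Random-Edge, Acyclic Unique Sink Orientations, lower bounds

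## 1 Introduction

**Randomized pivoting rules.** The simplex algorithm solves a linear program by following improving edges of a polytope, and a *pivoting rule* tells it which edge to take. Random-Edge takes a uniformly random improving edge. Random-Facet, due to Kalai [10] and to Matoušek, Sharir and Welzl [11], is a recursive rule whose expected number of steps is subexponential. No such guarantee is known for Random-Edge. Friedmann, Hansen and Zwick [3] gave linear programs on which it is superpolynomial.

**Acyclic Unique Sink Orientations (AUSOs).** Directing the edges of a polytope according to a generic objective function creates no cycles and leaves exactly one sink in each face. Orientations of the $n$-cube with these two properties are called AUSOs (see Szabó and Welzl [14]). They need not come from linear programs.

Gärtner [4] proved that Random-Facet takes $2^{O(\sqrt n)}$ expected steps on every AUSO of the $n$-cube. Hansen and Zwick [9] recently gave a sink-finding algorithm with a better constant in the exponent. Baligács, Disser and Mosis [1] showed that every randomized algorithm needs $n^{\Omega(\log n)}$ expected queries on some AUSO.

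For Random-Edge, Hansen, Paterson and Zwick [7] proved an upper bound of $1.8^n$, and Matoušek and Szabó [12] a lower bound of $2^{\Omega(n^{1/3})}$. Hansen and Zwick [8, Theorem 18] raised the lower bound to $2^{\Omega(\sqrt{n\log n})}$, with probability $1-2^{-\Omega(\sqrt n)}$, thereby separating the two rules. We reprove their theorem, with a slightly smaller failure probability.

**Earlier proofs.** The plan of Matoušek and Szabó is to add a few coordinates to an AUSO so that Random-Edge has to solve it twice, and then to iterate. The new coordinates act as a *timer*. The timer is slow because its orientation is *reshuffled* whenever an old coordinate changes. When it expires, the old AUSO is replaced by a random translation of itself.

Hansen and Zwick build their timers from the *path* AUSO. They observe that a timer of dimension $m$ lasts $m^{\Omega(m)}$ steps if reshuffles are frequent, and that reshuffles are infrequent only at the few vertices of small outdegree. We take all these ideas from [12] and [8].

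Vertices of small outdegree account for much of the work in [8]. Two timers are run in parallel, and the drift of a randomly permuted path AUSO is computed by classifying its states into types. The resulting estimate is then strengthened to cover a walk with two different biases and a budget for the weaker one. The proofs for this last stage (Lemmas 20 and 22 of [8]) are deferred there to a full version.

**Our proof.** We make three changes.

1. We insert a *booster* block in front of the timer. With good probability, it keeps the outdegree large until the old AUSO is solved. One timer and one bias then suffice.
2. We reshuffle by a coin toss, reading the timer either from left to right or from right to left. The drift then comes from a trivial fact: in a nonzero string, every 0 has a 1 on its left or on its right.
3. We track $\mathbb E[1/\tau]$, where $\tau$ is the length of the walk. This allows each doubling to fail with constant probability. Some tolerance of failures is useful here, since the union bound of [8, Lemma 12] becomes vacuous at the $\Theta(m\log m)$ levels that the theorem requires.

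The only nontrivial result that we use without proof is the optional stopping theorem for bounded supermartingales.

**Organization of paper.** Section 2 collects elementary facts about AUSOs. Section 3 describes the doubling step, and Section 4 iterates it to obtain the lower bound. Section 5 bounds the probability that a doubling step fails. Section 6 lists some open problems.

## 2 Acyclic Unique Sink Orientations of the Hypercube

We write an orientation of the $n$-cube as a map $A:\{0,1\}^n\to\{0,1\}^n$, where $A(x)_j=1$ means that the edge of $x$ in coordinate $j$ is outgoing. A *subcube* is obtained by fixing some of the coordinates. The *weight* $|x|$ is the number of 1's in $x$. Logarithms are to base 2.

▶ **Definition 1** (AUSOs). An *$n$-AUSO* is an orientation of the $n$-cube with no directed cycle and with exactly one sink in every subcube.

If $A$ is an AUSO, then so is each *translation* $x\mapsto A(x\oplus t)$. We also need two constructions of Schurr and Szabó [13], whose proofs we include.

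▶ **Lemma 2** (Products and hypersinks [13]). *Let $A$ be an $n$-AUSO, and let $B_x$ be an $m$-AUSO for each $x\in\{0,1\}^n$.*

*(a) The product $(x,y)\mapsto(A(x),B_x(y))$ is an AUSO.*

*(b) If every $B_x$ has its sink at $0$, the product remains an AUSO when the subcube $y=0$ is reoriented according to any $n$-AUSO.*

**Proof.** (a) Along a directed cycle $x$ must be constant, since $A$ is acyclic. The cycle would then lie in some $B_x$, which is impossible. A vertex $(x,y)$ is a sink of a subcube $X\times Y$ exactly when $x$ is the sink of $X$ in $A$ and $y$ is the sink of $Y$ in $B_x$.

(b) No edge leaves the subcube $y=0$. A cycle would thus lie entirely inside it or entirely outside it, and neither is possible. A subcube $X\times Y$ with $0\notin Y$ is unaffected. If $0\in Y$, then $0$ is the sink of $Y$ in every $B_x$. The sinks of $X\times Y$ are then the sinks of $X\times\{0\}$, and there is exactly one. ◀

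The next lemma is a weak form of a result of Szabó and Welzl [14].

▶ **Lemma 3.** *An $n$-AUSO has at most $(2n+1)^s$ vertices of outdegree less than $s$.*

**Proof.** A vertex is the unique sink of the subcube obtained by fixing its outgoing coordinates, so this subcube determines it. A subcube with fewer than $s$ fixed coordinates can be described by $s$ entries, each either blank or a pair (coordinate, value). ◀

The booster and the timer are both built from the following orientations.

▶ **Definition 4** (Threshold AUSO). For $r\ge1$, the orientation $P_r$ of the $m$-cube is given by
$$P_r(y)_j=\begin{cases}y_j&\text{if } y_1+\dots+y_{j-1}<r,\\ 1-y_j&\text{otherwise.}\end{cases}$$

The direction of an edge in coordinate $j$ depends only on the preceding coordinates. Adding one coordinate at a time, Lemma 2(a) shows that $P_r$ is an AUSO. Its sink is $0$. Up to exchanging 0 and 1, $P_1$ is the path AUSO of [8]. We let $P_1'$ be $P_1$ with the order of the coordinates reversed.

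Call an outgoing edge a *down* edge if it decreases the weight, and an *up* edge otherwise. Two properties can be read off the definition.

- **(P1)** In $P_r$, a vertex of weight at least $r$ has exactly $r$ down edges. They flip its first $r$ ones. Likewise, a nonzero vertex has exactly one down edge in $P_1'$.
- **(P2)** If $y\ne0$ and $y_j=0$, then coordinate $j$ gives an up edge of $y$ in at least one of $P_1$ and $P_1'$. Indeed, $y$ has a 1 before position $j$ or after it.

Finally, we use a standard way of generating the Random-Edge walk (compare [5, 2]). We repeatedly *probe* an independent, uniformly random coordinate, and flip it if the corresponding edge is outgoing. Only probes that cause a flip count as steps. In a product $(A(x),B_x(y))$, the effect of probing a coordinate of $x$ does not depend on $y$. Hence *the $x$-part of a Random-Edge walk on the product is a Random-Edge walk on $A$.*

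## 3 Random-Edge on Boosted Products

Throughout the rest of the paper, $s$ is a sufficiently large power of 2, and
$$m=s^3,\qquad T=s^{m/4}.$$

We extend an AUSO $A$, with vertices $x$, by a booster $z$ and a timer $y$, each with $m$ coordinates. All orientations of the timer must have the same sink, so that Lemma 2(b) applies. The booster is free of this restriction. We can therefore move its sink to a new random position after every step in $A$.

▶ **Definition 5** (Boosted product). Let $A$ be an $n$-AUSO. The random $(n+2m)$-AUSO $C$ is built in three stages. All random choices are uniform and independent.

1. *Booster.* For each $x\in\{0,1\}^n$ choose $t_x\in\{0,1\}^m$, and let
$$A^+(x,z)=\bigl(A(x),\,P_s(z\oplus t_x)\bigr).$$
2. *Timer.* For each vertex $u=(x,z)$ of $A^+$ choose $Q_u\in\{P_1,P_1'\}$, and let
$$A^{++}(u,y)=\bigl(A^+(u),\,Q_u(y)\bigr).$$
3. *Restart.* Choose $v\in\{0,1\}^{n+m}$. Obtain $C$ from $A^{++}$ by reorienting the subcube $y=0$ according to $u\mapsto A^+(u\oplus v)$.

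By Lemma 2, every outcome $C$ is an AUSO.

Start Random-Edge at a uniformly random vertex of $C$. The *first phase* of the walk consists of the visited vertices with $y\neq0$, and the *second phase* of those with $y=0$. Let $\sigma\geq 0$ be the number of vertices in the first phase. We say that the timer *fails* if $\sigma<T$ and $x$ is not the sink of $A$ at any vertex of the first phase. Probabilities refer to both the choice of $C$ and the walk.

For an AUSO $A$, let $\tau_A\ge1$ be the number of vertices visited by Random-Edge from a uniformly random start, and put
$$h(A)=\mathbb E[1/\tau_A].$$

▶ **Lemma 6.** *If the timer fails with probability at most $1/4$, then some outcome $C$ of Definition 5 satisfies*
$$h(C)\le\tfrac34\,h(A)+\tfrac1{4T}.$$

**Proof.** Run the walks on $C$ and on $A^{++}$ from the same vertex with the same probes. They agree until $y$ becomes $0$. The $x$-part of the walk on $A^{++}$ is a Random-Edge walk on $A$ from a uniformly random vertex. Let $\tau$ be the number of vertices of $A$ that it visits. Then $\tau$ is distributed as $\tau_A$, and $\sigma\ge\min\{\tau,T\}$ unless the timer fails.

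The vector $v$ has no influence on the first phase. Given the first phase and $A^+$, the second phase is therefore a Random-Edge walk on $A^+$, in the coordinates $u\oplus v$, from a uniformly random vertex. Let $\tau'$ be the number of vertices of $A$ visited by its $x$-part. Then $\tau'$ is distributed as $\tau_A$ and is independent of the first phase. Moreover, $\tau_C\ge\sigma+\tau'$.

If the timer fails, we use $1/\tau_C\le1/\tau'$. Otherwise we use $\frac1{a+b}\le\frac14\left(\frac1a+\frac1b\right)$, with $a=\sigma$ and $b=\tau'$. In either case,
$$\frac1{\tau_C}\le\frac14\left(\frac1\tau+\frac1T+\frac1{\tau'}\right)+\frac{\mathbf 1[\text{the timer fails}]}{\tau'}.$$
Failure is determined by the first phase, so the last term has expectation at most $\frac14h(A)$. Thus the average of $h(C)$ over all outcomes is at most $\frac34h(A)+\frac1{4T}$. ◀

## 4 The Lower Bound

The hypothesis of Lemma 6 holds for every AUSO whose dimension is not too large. We prove this in the next section.

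▶ **Lemma 7.** *If $s$ is sufficiently large, then for every AUSO $A$ of dimension at most $m^3$, the timer fails with probability at most $1/4$.*

The theorem of Hansen and Zwick now follows by iteration.

▶ **Theorem 8.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is an $n$-AUSO on which Random-Edge, started at a uniformly random vertex, performs at least $2^{c\sqrt{n\log n}}$ steps with probability at least $1-2^{-c\sqrt{n\log n}}$. The same bound holds for some fixed starting vertex.*

**Proof.** Let $s$ be the largest power of 2 with $2s^6\log s\le n$, and let $\ell=m\log s$. Then $T=2^{\ell/4}$ and $2m\ell\le n$. Since $n=\Theta(s^6\log s)$, we have $\ell=\Theta(\sqrt{n\log n})$.

Let $A_0$ be the $0$-dimensional cube, so that $h(A_0)=1$. As $2m\ell\le m^3$, we may apply Lemmas 6 and 7 a total of $\ell$ times. We obtain AUSOs $A_1,\dots,A_\ell$, where $A_i$ has dimension $2mi$ and
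$$h(A_i)-\tfrac1T\le\tfrac34\left(h(A_{i-1})-\tfrac1T\right).$$
Since $(3/4)^4<1/2$, it follows that
$$h(A_\ell)\le(3/4)^\ell+1/T\le2/T.$$
Markov's inequality, applied to $1/\tau_{A_\ell}$, gives
$$\Pr\bigl[\tau_{A_\ell}\le\sqrt T\,\bigr]\le2/\sqrt T.$$
Hence Random-Edge performs at least $\sqrt T=2^{\ell/8}$ steps with probability at least $1-2^{1-\ell/8}$.

To reach dimension exactly $n$, take the product of $A_\ell$ with any AUSO of dimension $n-2m\ell$. A walk on the product is at least as long as its $A_\ell$-part. The last statement of the theorem follows by averaging over the starting vertex. ◀

Together with Gärtner's $2^{O(\sqrt n)}$ bound [4], this shows that Random-Edge is slower than Random-Facet, in the worst case, on AUSOs of the cube.

## 5 Random Walks on Threshold AUSOs

We prove Lemma 7 by showing that the booster keeps the outdegree large, and that a large outdegree keeps the timer from expiring.

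▶ **Lemma 9** (Booster). *Let $s$ be sufficiently large, and let $A$ have dimension $n\le m^3$. Run Random-Edge on $A^+$ from a vertex chosen independently of the vectors $t_x$. With probability at least $7/8$, every visited vertex $(x,z)$ in which $x$ is not the sink of $A$ has outdegree at least $s$.*

**Proof.** Only those $x$ whose outdegree $d$ in $A$ satisfies $1\le d<s$ can cause a violation. Fix such an $x$. Since $A$ is acyclic, the walk arrives at $x$ at most once. Condition on the walk up to its arrival, say at $(x,z)$. The vector $t_x$ has played no role so far, so $w=|z\oplus t_x|$ is binomially distributed with parameters $m$ and $1/2$.

By (P1), while the weight of $z\oplus t_x$ is at least $s$, the booster has exactly $s$ down edges. For the outdegree to drop below $s$, the walk must therefore take more than $w-s$ of these edges before $x$ changes. Disregarding steps along up edges of the booster, each successive step is such a down step with probability
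$$\frac{s}{s+d}\le\rho:=\frac s{s+1}.$$
Given $w$, a violation at $x$ thus has probability at most $\rho^{w-s}$. (This is trivially true when $w<s$.) Averaging over $w$,
$$\mathbb E[\rho^{w-s}]=\Bigl(1+\frac1s\Bigr)^s\Bigl(1-\frac1{2s+2}\Bigr)^m\le e^{1-m/(2s+2)}=2^{-\Omega(s^2)}.$$
By Lemma 3, there are at most $(2m^3+1)^s=2^{O(s\log s)}$ choices of $x$. A union bound completes the proof. ◀

▶ **Lemma 10** (Timer). *Let $s$ be sufficiently large, and fix $A^+$. Run Random-Edge on $A^{++}$ from a uniformly random vertex. The following event has probability at most $1/8$: the walk reaches $y=0$ within $T$ steps, and at all earlier vertices $u$ has outdegree at least $s$ in $A^+$.*

**Proof.** We observe the walk at the start, which is time $0$, and just after the $k$-th probe of a coordinate of $y$, which is time $k$. We reveal $Q_u$ only when a coordinate of $y$ is probed at $u$. Let $w_k$ be the weight of $y$ at time $k$, and let $\mu_k$ be the number of flips in $y$ up to that time.

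Let $\kappa$ be the first time $k$ at which $w_k=0$, or $\mu_k=T$, or $u$ has outdegree less than $s$. The event in the lemma implies $w_\kappa=0$. Put $\lambda=s/8$. We claim that, up to time $\kappa$,
$$M_k=\lambda^{-w_k}-\mu_k\,\lambda^{-m/2}$$
is a supermartingale. Condition on everything revealed up to a time $k<\kappa$.

If $w_k>m/2$, a flip increases $\lambda^{-w}$ by at most $\lambda^{-m/2}$, so $M_{k+1}\le M_k$.

Now suppose that $1\le w_k\le m/2$, and let $j$ be the next coordinate of $y$ to be probed. By (P1), the weight decreases with probability exactly $1/m$. The weight increases if the following three things happen.

- *The vertex $u$ changes before $j$ is probed.* If $d\ge s$ is the outdegree of $u$, this has probability $\frac d{d+m}\ge\frac s{2m}$. As $A^+$ is acyclic, the probe then takes place at a vertex $u'$ for which $Q_{u'}$ has not been revealed.
- *We have $y_j=0$.* Given the previous event, this has probability at least $1/2$, since $j$ is uniform.
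- *Coordinate $j$ is outgoing in $Q_{u'}$.* Given both previous events, this has probability at least $1/2$, by (P2).

So the weight increases with probability at least $\frac s{8m}=\frac\lambda m$. Consequently,
$$\mathbb E\bigl[\lambda^{-w_{k+1}}\bigr]-\lambda^{-w_k}\le\lambda^{-w_k}\left(\frac1m(\lambda-1)-\frac\lambda m\Bigl(1-\frac1\lambda\Bigr)\right)=0.$$
Since $\mu_{k+1}\ge\mu_k$, the claim follows.

The stopped process is bounded. Also, $\kappa$ is almost surely finite, because each probe of a nonzero $y$ causes a flip with probability at least $1/m$. By optional stopping, $\mathbb E[M_\kappa]\le\mathbb E[M_0]$. As $\mu_\kappa\le T$ and $w_0$ is binomial,
$$\Pr[w_\kappa=0]\le\mathbb E\bigl[\lambda^{-w_\kappa}\bigr]\le\mathbb E\bigl[\lambda^{-w_0}\bigr]+T\lambda^{-m/2}=\Bigl(\frac{1+1/\lambda}2\Bigr)^m+\Bigl(\frac{64}s\Bigr)^{m/4}.$$
This is at most $1/8$ for large $s$. ◀

**Proof of Lemma 7.** Until $y$ becomes $0$, the walk on $C$ agrees with a walk on $A^{++}$, whose $u$-part is a Random-Edge walk on $A^+$. Suppose that the timer fails. Then $y=0$ is reached within $T$ steps, and $x$ is not the sink of $A$ at any earlier vertex.

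If $u$ has outdegree less than $s$ at one of these earlier vertices, the conclusion of Lemma 9 is violated. Otherwise, the event of Lemma 10 occurs. The total probability is at most $\frac18+\frac18$. ◀

## 6 Concluding remarks and open problems

Our argument simplifies the lower bound of [8] but does not improve its exponent. Hansen and Zwick [8] and Gärtner and Thomas [6] explain why constructions of this kind are unlikely to give much more. To our knowledge, it is still open whether Random-Edge takes $2^{o(n)}$ expected steps on all $n$-AUSOs, and whether it takes $2^{\omega(\sqrt{n\log n})}$ steps on some.

The AUSOs of Theorem 8 are obtained by averaging, and we do not claim that they arise from linear programs. It would be interesting to make the choices in Definition 5 explicit, and to find an analogue of the booster for linear programs.
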